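\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}
\title{A Converse to the Central Limit Theorem\\ of Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The central limit theorem of Dong, Roth and Su says that a composition of many private mechanisms has, in the limit, the trade-off function of two shifted Gaussians. This describes one way of building algorithms. It leaves open whether an algorithm that treats many questions jointly could be more private, and whether its guarantee would still be Gaussian.

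We prove a converse. Fix any problem specified by a bounded finite-dimensional statistic, a sensitivity norm, a finite set of answers and a Lipschitz loss, and ask for $k$ instances to be solved with average loss at most $D$. Among all mechanisms that do so with high probability, the best trade-off function converges to that of $\mu$-Gaussian differential privacy, with $\mu=\Lambda(D)\sqrt k/n$. Here $1/n$ is the sensitivity, and $\Lambda(D)^2$ is the smallest Fisher information with which a single instance can be solved under a least favorable prior. One composition attains the optimum at all significance levels simultaneously.

We also determine the critical value of $n$ under $(\ep,\delta)$-differential privacy to within a factor $1+o(1)$, for every such problem and every rate of decay of $\delta$. The Gaussian formula holds as long as $\log(1/\delta)=o(k)$. For exponentially small $\delta$, and for $\delta=0$, the answer is a second single-instance formula. As an application, the optimal mechanism for repeated selection among many candidates improves on the exponential mechanism by exactly a factor of $\sqrt3$ in the limit.
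\end{abstract}

\section{Introduction}

Agencies and companies that publish statistics about people rarely publish only one. A census releases many tables, an analytics service answers many queries, and the same person may contribute to all of them. Differential privacy is the standard way to bound what such a release reveals.

\begin{definition}[\cite{DMNS06,DKMMN06}]
A mechanism $M$ is $(\ep,\delta)$-differentially private (DP) if $\P[M(S)\in E]\le \e^\ep\,\P[M(S')\in E]+\delta$ for all neighboring inputs $S,S'$ and all events $E$.
\end{definition}

Much of the usefulness of this definition comes from composition. A designer may solve each problem separately, and $k$ problems then cost about $\sqrt k$ times as much as one \cite{DRV10}. The accounting has since become exact. Kairouz, Oh and Viswanath \cite{KOV17} found the optimal composition theorem for $(\ep,\delta)$-DP. Dong, Roth and Su \cite{DRS19} replaced the two parameters by the whole curve of type I and type II errors available to an attacker. They proved that under composition this curve converges to the one for testing $\N(0,1)$ against $\N(\mu,1)$, and on this basis they proposed Gaussian differential privacy (GDP) as the canonical guarantee.

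These theorems start from given mechanisms. A designer starts from given \emph{problems} and wants the most private mechanism that solves them. Nothing forces that mechanism to be a composition. It may correlate its noise, or inspect all $k$ inputs before deciding where to make its errors. Joint noise is known to help when $\delta=0$ \cite{HT10,SU16}. Moreover, for a single query the best noise depends on $(\ep,\delta)$ and is not Gaussian \cite{GDGK20}. It is therefore conceivable that the Gaussian limit is a by-product of modular design, which a better algorithm would escape.

Previous work on this question is of two kinds. First, fingerprinting codes and score attacks \cite{BUV18,SU16,SU17,CWZ23} give lower bounds for all mechanisms. They treat particular problems and lose constant or logarithmic factors, so they cannot identify a trade-off curve. Second, there are sharp results for restricted mechanisms. Alghamdi et al.\ \cite{AAC22,AAC23} optimize noise that is to be composed independently, and arrive at the minimization of Fisher information. Dong, Su and Zhang \cite{DSZ21} prove a central limit theorem and a Cram\'er--Rao bound for a class of log-concave additive noises. Wei, Bienstock and Polychroniadou \cite{WBP26} show that Gaussian noise is asymptotically optimal among additive noises, for Euclidean sensitivity, squared error and small enough $\delta$.

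\subsection{Our Contributions}

We determine the optimum over all mechanisms, for an arbitrary finite-dimensional statistic, sensitivity norm and Lipschitz loss. Throughout, $k$ instances must be answered with average loss at most $D$, and one individual can move each statistic by $1/n$.

\smallskip
\noindent{\bf A Converse Central Limit Theorem.} Every accurate mechanism has a trade-off function that lies asymptotically below that of $\mu$-GDP, where $\mu=\Lambda(D)\sqrt k/n$, and a composition attains this curve (Theorem~\ref{thm:clt}). The constant $\Lambda(D)$ is defined by a minimum Fisher information problem for one instance. The Gaussian curve is thus a property of the problems themselves, and GDP acquires an operational meaning of the kind that mutual information has in rate--distortion theory \cite{Sha59}.

\smallskip
\noindent{\bf The Exact Cost of $(\ep,\delta)$-DP.} For fixed $\ep$, accuracy and $(\ep,\delta)$-DP become compatible when $n$ reaches $(1+o(1))\,n^*$, where
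\[
n^*=\begin{cases}
\Lambda(D)\sqrt k/\mu(\ep,\delta), & \delta \text{ fixed},\\[2pt]
\Lambda(D)\sqrt{2k\log(1/\delta)}/\ep, & 1\ll\log(1/\delta)\ll k,\\[2pt]
\kappa_c(D)\,k/\ep, & \log(1/\delta)/k\to c\in(0,\infty].
\end{cases}
\]
Here $\mu(\ep,\delta)$ is the largest $\mu$ for which $\mu$-GDP implies $(\ep,\delta)$-DP. In the first two regimes composition is optimal, including the constant (Theorem~\ref{thm:ed}). The third regime includes pure differential privacy. There $\kappa_c(D)$ measures how fast the information in one answer can be erased by moving the input (Theorem~\ref{thm:ld}).

\smallskip
\noindent{\bf Optimal Private Selection.} The formula for $\Lambda(D)$ also tells a designer which primitive to compose. For selection among $d$ candidates we show that $\Lambda(D)\sim\log d/(\sqrt3D)$ as $d\to\infty$. The corresponding constant for the exponential mechanism is $\log d/D$ (Section~\ref{sec:selection}).

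\section{The Privacy--Distortion Function and Its Basic Properties}\label{sec:setup}

Section~\ref{sub:model} describes the model, Section~\ref{sub:fisher} defines $\Lambda(D)$, and Section~\ref{sub:dual} gives its dual description. Logarithms are natural. Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on anything fixed before $k$ tends to infinity.

\subsection{Problems and Trade-off Functions}\label{sub:model}

\begin{itemize}
\item {\bf Problem.} A problem consists of a compact convex set $\Theta\subset\R^d$ with nonempty interior, a norm $\|\cdot\|$ on $\R^d$, a finite set $Y$ of answers, and a loss $\ell:\Theta\times Y\to[0,\infty)$ that is Lipschitz in $\theta$. We fix a level $D>\max_\theta\min_y\ell(\theta,y)$.

\item {\bf Input.} An input is $\bt=(\theta_1,\dots,\theta_k)\in\Theta^k$. The distance between two inputs is $\max_j\|\theta_j-\theta_j'\|$, and they are \emph{neighbors} if it is at most $1/n$. The inverse sensitivity $n=n_k$ is proportional to the sample size when the statistics are averages. Increasing $n$ only weakens the privacy requirement.

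\item {\bf Mechanism.} A mechanism assigns to each input an arbitrary distribution $M_{\bt}$ on $Y^k$. A sequence of mechanisms, one for each large $k$, is \emph{$D$-accurate} if
\[
\inf_{\bt\in\Theta^k}M_{\bt}\Big\{\by:\ \frac1k\sum_{j=1}^k\ell(\theta_j,y_j)\le D\Big\}\longrightarrow1 .
\]
\end{itemize}

Following \cite{DRS19}, let $T(P,Q)(\alpha)$ be the smallest type II error of a test of $P$ against $Q$ at level $\alpha$. Such trade-off functions are exactly the convex, continuous, non-increasing functions $f$ on $[0,1]$ with $0\le f(\alpha)\le1-\alpha$. A mechanism is $f$-DP if $T(M_{\bt},M_{\bt'})\ge f$ for all neighbors. It is $\mu$-GDP if this holds for
\[
G_\mu(\alpha)=\Phi\big(\Phi^{-1}(1-\alpha)-\mu\big),
\]
where $\Phi$ is the standard normal distribution function.

Our mechanisms see only the statistics, as the Laplace, Gaussian and exponential mechanisms do. Access to the underlying records does not help if their number is unrestricted, even when the statistics are plain sums. The following reduction is in the spirit of \cite{BDKT12}. A \emph{table} is a finite list of rows $(u_{i1},\dots,u_{ik})$ with $u_{ij}\in\R^d$ and $\|u_{ij}\|\le1/2$. Its statistics are $\theta_j=\frac1n\sum_iu_{ij}$.

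\begin{proposition}\label{prop:tables}
Fix $k,n,\beta$ and $f$. Suppose that for every number of rows there is a mechanism on tables that is $f$-DP under replacement of one row, and whose average loss exceeds $D$ with probability at most $\beta$ whenever $\bt\in\Theta^k$. Then there is an $f$-DP mechanism on $\Theta^k$ with the same accuracy.
\end{proposition}

The proofs for this section are in Appendix~\ref{app:setup}.

\subsection{Minimum Fisher Information}\label{sub:fisher}

A \emph{channel} is a map $W$ from $\Theta$ to distributions on $Y$ whose coordinates $W_y(\theta)$ are positive and continuously differentiable on a neighborhood of $\Theta$. Its Fisher information and its loss are
\[
J_W(\theta,v)=\sum_y\frac{(\partial_vW_y(\theta))^2}{W_y(\theta)},\qquad
J_W(\theta)=\max_{\|v\|\le1}J_W(\theta,v),\qquad
\ell_W(\theta)=\sum_yW_y(\theta)\ell(\theta,y),
\]
where $\partial_v$ is the derivative in direction $v$.

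\begin{definition}[privacy--distortion function]\label{def:Lambda}
With $\pi$ ranging over probability measures on $\Theta$ and $W$ over channels,
\[
\Lambda(D)^2=\sup_\pi\ \inf_W\Big\{\int J_W\diff\pi\ :\ \int\ell_W\diff\pi\le D\Big\}.
\]
\end{definition}

We will use three elementary facts. First, $J_W$ is convex in $W$. Second, a channel can be approximated in $C^1$ by smooth channels, which changes $J_W$ and $\ell_W$ by a uniformly small amount. Third, a soft minimum of smooth approximations to $\ell(\cdot,y)$ gives a smooth channel $W^\circ$ and a number $s_0>0$ with
\begin{equation}\label{eq:slater}
\ell_{W^\circ}(\theta)\le D-s_0\qquad\text{for all }\theta\in\Theta.
\end{equation}
In particular, $\Lambda(D)$ is finite.

For example, take $\Theta=[0,1]$ with squared loss, and let $Y$ be a grid of spacing $o(\sqrt D)$. The van Trees inequality \cite{GL95} gives $\Lambda(D)^2\ge1/D-O(1)$, and rounded Gaussian noise gives $\Lambda(D)^2\le(1+o(1))/D$ as $D\to0$.

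\subsection{A Dual Description}\label{sub:dual}

A lower bound on $\Lambda(D)$ can be certified by a prior on small moves together with a score for each answer. The identity behind this is Huber's variational formula for Fisher information \cite{Hub64}.

\begin{lemma}\label{lem:dual}
Let $0<\Lambda_0<\Lambda(D)$. There exist a finite set $V\subset\mathbb Q^d$ in the unit ball, smooth positive functions $(\nu_v)_{v\in V}$ on $\Theta$ whose sum $\nu$ is a probability density, smooth functions $(b_{v,y})_{v\in V,y\in Y}$ with compact support in the interior of $\Theta$, and $\lambda\ge0$, such that
\[
a(\theta,y)=-\frac1{\nu(\theta)}\sum_v\partial_v(\nu_vb_{v,y})(\theta),\qquad
w(\theta,y)=\frac1{\nu(\theta)}\sum_v\nu_v(\theta)\,b_{v,y}(\theta)^2
\]
satisfy
\begin{equation}\label{eq:cert}
\int_\Theta\min_{y\in Y}\Big\{2a(\theta,y)-w(\theta,y)+\lambda\big(\ell(\theta,y)-D\big)\Big\}\,\nu(\theta)\diff\theta>\Lambda_0^2 .
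\end{equation}
\end{lemma}

The minimum over $y$ is inside the integral. Hence \eqref{eq:cert} constrains every accurate list of answers, however it was produced. This is what lets us treat mechanisms with no independence or smoothness.

\section{Optimal Privacy and Limit Theorems}\label{sec:clt}

Section~\ref{sub:clt} states the main theorem, and Section~\ref{sub:ed} gives its form for $(\ep,\delta)$-DP. The converse is proved in Section~\ref{sub:proof}.

\subsection{A Converse Central Limit Theorem}\label{sub:clt}

\begin{theorem}\label{thm:clt}
Suppose that $\sqrt k/n\to\zeta\in(0,\infty)$, and let $\mu=\zeta\Lambda(D)$.
\begin{enumerate}
\item[(a)] If a $D$-accurate sequence of mechanisms is $f_k$-DP, then $f_k\le G_\mu+o(1)$ uniformly on $[0,1]$.
\item[(b)] Some $D$-accurate sequence of mechanisms is $f_k$-DP with $f_k\to G_\mu$ uniformly on $[0,1]$.
\end{enumerate}
\end{theorem}

Trade-off functions are only partially ordered, so the existence of a best one is itself part of the conclusion. In the limit, a designer cannot give up protection at one significance level to gain protection at another.

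The mechanism in (b) has two steps. It first spends a vanishing amount of privacy to choose, from a finite list, a channel $W$ suited to the empirical distribution of $\theta_1,\dots,\theta_k$. It then draws the answers $y_j\sim W(\theta_j)$ independently. It is therefore an adaptive composition. Its analysis is in Appendix~\ref{app:clt}.

The result has relatives outside privacy. A Hellinger-type quantity governs parallel repetition of unique games \cite{BHH08}, and information cost equals amortized communication \cite{BR14}.

\subsection{Advanced Composition with the Sharp Constant}\label{sub:ed}

Fix $\ep>0$ and a sequence $\delta_k$. We call $n^*_k$ \emph{critical} if $D$-accurate $(\ep,\delta_k)$-DP mechanisms exist whenever $\liminf n_k/n^*_k>1$, and do not exist whenever $\limsup n_k/n_k^*<1$. By \cite{BW18,DRS19},
\begin{equation}\label{eq:profile}
\sup_\alpha\{1-G_\mu(\alpha)-\e^\ep\alpha\}=\Phi\Big(-\frac\ep\mu+\frac\mu2\Big)-\e^\ep\Phi\Big(-\frac\ep\mu-\frac\mu2\Big).
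\end{equation}
This is continuous and strictly increasing in $\mu$, and it equals $\delta$ at $\mu=\mu(\ep,\delta)$.

\begin{theorem}\label{thm:ed}
Assume $\Lambda(D)>0$.
\begin{enumerate}
\item[(a)] If $\delta_k\to\delta\in(0,1)$, then $\Lambda(D)\sqrt k/\mu(\ep,\delta)$ is critical.
\item[(b)] If $\delta_k\to0$ and $\log(1/\delta_k)=o(k)$, then $\Lambda(D)\sqrt{2k\log(1/\delta_k)}/\ep$ is critical.
\end{enumerate}
In both cases the two-step mechanism above is optimal.
\end{theorem}

Part (a) follows from Theorem~\ref{thm:clt} and \eqref{eq:profile}, because $(\ep,\delta)$-DP says that $T(M_{\bt},M_{\bt'})(\alpha)\ge1-\delta-\e^\ep\alpha$ for all neighbors. Part (b) concerns tails that uniform convergence does not control, and it is proved in Appendix~\ref{app:clt}. The factor $\sqrt{2k\log(1/\delta)}$ is familiar as an upper bound on the cost of composition \cite{DRV10}. By (b) it is also the exact cost of solving $k$ instances by any means, once a single instance is measured by $\Lambda(D)$.

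\subsection{Proof of the Converse}\label{sub:proof}

We draw a random pair of neighbors whose law is symmetric, and ask which of the two produced the output. Given the true input and the output, the other input still has independent coordinates. The central limit theorem can therefore be applied to the attacker's randomness, whatever the mechanism does. The statistic is a relative of the score attack \cite{CWZ23}.

Fix $0<\Lambda_0<\Lambda(D)$ and the objects of Lemma~\ref{lem:dual}. Choose $\eta>0$ so that the integral in \eqref{eq:cert} exceeds $\Lambda_0^2+2\eta$, and a positive integer $q$ with $qV\subset\Z^d$. Independently for each $j$, draw $(m_j,v_j)$ from the finite set
\[
\Big\{(m,v)\in\tfrac1{2nq}\Z^d\times V:\ m\pm\tfrac v{2n}\in\Theta\Big\}
\]
with probability proportional to $\nu_v(m)$, and draw a fair sign $\sigma_j$. Set
\[
\theta_j=m_j+\frac{\sigma_jv_j}{2n},\qquad\theta_j'=m_j-\frac{\sigma_jv_j}{2n}.
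\]
Then $\bt$ and $\bt'$ are neighbors. Write $\P_0$ for the joint law when $\by\sim M_{\bt}$, and $\P_1$ for the joint law when $\by\sim M_{\bt'}$. Define
\[
X_j=\sigma_j\,b_{v_j,y_j}(m_j),\qquad A=\frac1k\sum_ja(\theta_j,y_j),\qquad B=\frac1k\sum_jw(\theta_j,y_j).
\]

\begin{lemma}\label{lem:attack}
Let $k,n\to\infty$.
\begin{enumerate}
\item[(i)] The law of $(m_j,y_j,X_j)_j$ under $\P_1$ is the law of $(m_j,y_j,-X_j)_j$ under $\P_0$.
\item[(ii)] Under $\P_0$ and given $(\bt,\by)$, the $X_j$ are independent and bounded by a constant. Their conditional moments satisfy, uniformly,
\[
\E X_j=\frac{a(\theta_j,y_j)}{2n}+O(n^{-2}),\qquad\E X_j^2=w(\theta_j,y_j)+O(n^{-1}).
\]
\item[(iii)] Outside an event of $\P_0$-probability $o(1)$, average loss at most $D$ implies $A\ge\Lambda_0\sqrt{B+\eta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reversing all signs exchanges $\bt$ and $\bt'$, which gives (i).

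Under $\P_0$ the output depends on the random pair only through $\bt$. Given $(\bt,\by)$, the pairs $(v_j,\sigma_j)$ are therefore independent, and each has its conditional law given $\theta_j$. If $\theta_j$ is within $2/n$ of the boundary and $n$ is large, then $X_j$, $a$ and $w$ all vanish. Otherwise $(v,\sigma)$ has probability proportional to $\nu_v(\theta_j-\sigma v/2n)$, so
\[
\E X_j=\frac{\sum_v\big[(\nu_vb_{v,y_j})(\theta_j-\frac v{2n})-(\nu_vb_{v,y_j})(\theta_j+\frac v{2n})\big]}{\sum_v\big[\nu_v(\theta_j-\frac v{2n})+\nu_v(\theta_j+\frac v{2n})\big]} .
\]
Taylor expansion gives the first moment, and the second is obtained in the same way.

For (iii), the minimum in \eqref{eq:cert} is a continuous function of $\theta$. The $\theta_j$ are i.i.d., and their law converges weakly to $\nu$. By Chebyshev's inequality, the average of this minimum over $\theta_1,\dots,\theta_k$ is at least $\Lambda_0^2+\eta$ with probability $1-o(1)$. If in addition the average loss is at most $D$, then
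\[
2A\ \ge\ \Lambda_0^2+B+\eta\ \ge\ 2\Lambda_0\sqrt{B+\eta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}(a)]
There is nothing to prove if $\Lambda(D)=0$. Otherwise let $N_1,\dots,N_k$ be independent standard normal variables, and put
\[
Z=\frac{\sum_j(X_j+\sqrt\eta\,N_j)}{\sqrt{\sum_jX_j^2+k\eta}} .
\]
Work under $\P_0$, given $(\bt,\by)$. By Lemma~\ref{lem:attack}(ii) and Chebyshev's inequality, $\frac1k\sum_jX_j^2-B\to0$ in probability, uniformly in $(\bt,\by)$. The summands in the numerator are independent, with variances at least $\eta$ and bounded third moments. By the Berry--Esseen theorem, the conditional law of $Z$ is therefore within $o(1)$ of
\[
\N\Big(\frac{\zeta A}{2\sqrt{B+\eta}},\,1\Big)
\]
in Kolmogorov distance, again uniformly. Let $\mu_0=\zeta\Lambda_0$. Accuracy and parts (iii) and (i) of the lemma give, for each $t$,
\[
\P_0(Z\le t)\le\Phi(t-\mu_0/2)+o(1),\qquad\P_1(Z>t)=\P_0(Z<-t)\le\Phi(-t-\mu_0/2)+o(1).
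\]
For each value of $(m_j,v_j,\sigma_j)_j$, rejecting when $Z\le t$ is a randomized test of $M_{\bt}$ against $M_{\bt'}$. Its pair of errors lies above the graph of $f_k$. By convexity, so does the averaged pair. With $\alpha=\Phi(t-\mu_0/2)$ we obtain
\[
f_k(\alpha+o(1))\le\Phi(-t-\mu_0/2)+o(1)=G_{\mu_0}(\alpha)+o(1).
\]
Since $f_k$ is monotone and $G_{\mu_0}$ is continuous, $f_k\le G_{\mu_0}+o(1)$ uniformly. Finally let $\Lambda_0\uparrow\Lambda(D)$.
\end{proof}

\section{Beyond the Gaussian Regime}\label{sec:ld}

When $\delta$ is exponentially small in $k$, privacy also constrains exponentially rare outputs, and a local quantity such as Fisher information no longer suffices. This section gives the exact answer in that regime.

\subsection{Erasing Information}

A \emph{path} consists of times $0=t_0<t_1<\dots<t_m$, with $m\ge0$, and finitely supported random variables $y\in Y$ and $x_0,\dots,x_m\in\Theta$ such that $\|x_i-x_{i-1}\|\le t_i-t_{i-1}$. One may picture an adversary who sees the answer $y$ and moves the input at unit speed, trying to raise the conditional entropy of $y$ faster than a rate $\kappa$. For $\kappa>0$ and $c\in(0,\infty]$, the path is \emph{$(\kappa,c)$-admissible} if it never falls behind this rate by $c$, in the sense that
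\begin{equation}\label{eq:adm}
H(y\mid x_{i-1},x_i)>H(y\mid x_0)+\kappa t_i-c,\qquad i=1,\dots,m.
\end{equation}

\begin{definition}[erasure rate]
A finitely supported law $\gamma$ on $\Theta\times Y$ is \emph{$(\kappa,c)$-stable} if every $(\kappa,c)$-admissible path with $(x_0,y)\sim\gamma$ satisfies
\begin{equation}\label{eq:stable}
H(y\mid x_m)\le H(y\mid x_0)+\kappa t_m .
\end{equation}
Let $\kappa_c(D)$ be the infimum of those $\kappa$ for which every finitely supported law on $\Theta$ is the first marginal of a $(\kappa,c)$-stable law $\gamma$ with $\E_\gamma\ell\le D$.
\end{definition}

For $c=\infty$ every path is admissible and only its endpoints matter. In terms of mutual information,
\[
\kappa_\infty(D)=\sup_{\text{law of }x}\ \ \inf_{\substack{\text{law of }y\text{ given }x\\ \E\ell(x,y)\le D}}\ \ \sup_{\substack{t>0\\ \|x'-x\|\le t}}\frac{I(x;y)-I(x';y)}t ,
\]
where $x'\in\Theta$ may depend on $(x,y)$ and all laws are finitely supported.

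\begin{lemma}\label{lem:mono}
Stability is preserved when $\kappa$ increases or $c$ decreases. Moreover, $\kappa_{pc}(D)\le\kappa_c(D)\le\kappa_{pc}(D)/p$ for $0<p<1$. In particular, $\kappa_c(D)$ is continuous in $c\in(0,\infty)$.
\end{lemma}

\subsection{Exponentially Small $\delta$ and Pure Differential Privacy}

\begin{theorem}\label{thm:ld}
Fix $\ep>0$ and suppose that $\log(1/\delta_k)/k\to c\in(0,\infty]$, where $\delta_k=0$ is allowed. Then $D$-accurate $(\ep,\delta_k)$-DP mechanisms exist if $\liminf\ep n/k>\kappa_c(D)$, and do not exist if $\limsup\ep n/k<\kappa_c(D)$.
\end{theorem}

Every sequence $\delta_k$ bounded away from $1$ has a subsequence covered by Theorem~\ref{thm:ed} or Theorem~\ref{thm:ld}, so the two theorems account for all values of $\delta$.

The lemma and the theorem are proved in Appendix~\ref{app:ld}. The lower bound iterates the packing argument of \cite{HT10} over type classes. For the upper bound, we give each type class the least weight that group privacy forces on it, an idea related to the extension theorem of \cite{BCSZ18}. This controls likelihood ratios between inputs at a fixed distance, but only up to factors $\e^{o(k)}$, which is far too coarse for neighbors. The gap is closed by perturbing the input slightly. The log-likelihood of every output then becomes semiconvex, so its slope over a short step is bounded by its slope over a long one.

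\section{Application: Repeated Private Selection}\label{sec:selection}

In the selection problem, $\theta\in[0,1]^d$ lists the scores of $d$ candidates, the norm is $\ell_\infty$, the answer is a candidate $y\in\{1,\dots,d\}$, and the loss is the regret $\max_i\theta_i-\theta_y$. The standard solution is the exponential mechanism $W_y(\theta)\propto\e^{\beta\theta_y}$ \cite{MT07}. Its composition was analyzed in \cite{DDR20}, and related lower bounds that are tight up to constant factors appear in \cite{SU17}.

\begin{theorem}\label{thm:selection}
For the selection problem and fixed $0<D<2/3$,
\[
\Lambda(D)=(1+o(1))\,\frac{\log d}{\sqrt3\,D}\qquad\text{as }d\to\infty .
\]
\end{theorem}

For comparison, consider the exponential mechanism with a fixed $\beta$. It must be accurate when one candidate leads all the others by slightly more than $D$, which forces $\beta\ge(1-o(1))\log d/D$. When all scores are tied, its Fisher information is $(1-o(1))\beta^2$. Even with exact accounting, its composition therefore needs $\sqrt3$ times the optimal $n$, or three times the optimal value of $\mu^2$. Here $k\to\infty$ first, and then $d\to\infty$.

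The optimal channel is explicit. It places a noisy threshold $\tau$ a suitable distance below the top score, and gives each candidate a log-weight proportional to $(\theta_y-\tau)_+^{3/2}$. The Fisher information then decreases linearly with the regret, so the instances answered badly are also cheap in privacy. The proof is in Appendix~\ref{app:selection}.

\section{Discussion}

We have shown that the Gaussian trade-off function is the limit of what any mechanism can achieve on many instances of a problem, and we have identified its parameter. Composition loses nothing to first order until $\delta$ is exponentially small. From that point on, the erasure rate gives the exact cost.

Several questions remain. First, our theorems fix the problem and let $k$ grow. They give no rate that is uniform in the dimension. Second, Theorem~\ref{thm:clt}(b) gives uniform convergence to $G_\mu$, as does the central limit theorem of \cite{DRS19}. Exact GDP also constrains exponentially small error probabilities, and for it we prove only the lower bound. Third, Proposition~\ref{prop:tables} allows any number of rows. On tables with only about $n$ rows, a mechanism that inspects individual records can do better, for instance by releasing a subsample when $\delta$ is constant. Finally, we require small loss with high probability. If only the expected loss is bounded, a mechanism can randomize its noise level, and mixtures of Gaussian curves must be considered.

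\appendix

\section{Technical Details in Section~\ref{sec:setup}}\label{app:setup}

\begin{proof}[Proof of Proposition~\ref{prop:tables}]
Mechanisms on $\Theta^k$ form a compact product of simplices. Each privacy or accuracy constraint is closed and involves at most two inputs. It therefore suffices to construct a mechanism on a finite set $F\subset\Theta^k$, and we may assume that $F$ is connected under the neighbor relation. (None of our lower bounds requires $\bt\mapsto M_{\bt}$ to be measurable.)

Let $U$ be the finite set of vectors $n(\bt-\bt')$ for neighbors $\bt,\bt'\in F$. Fix $\bt^0\in F$ and a table with statistics $\bt^0$. Given $z\in\Z^U$ with all $|z_u|\le N$, append, for each $u\in U$, $N+z_u$ rows equal to $u/2$ and $N-z_u$ rows equal to $-u/2$. The statistics become $\bt^0+\frac1n\sum_uz_uu$, and changing one $z_u$ by $1$ replaces one row. By connectivity, each $\bt\in F$ arises from some $z(\bt)$.

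Fix a basis of the lattice $\{z\in\Z^U:\sum_uz_uu=0\}$, and let $\omega$ be uniform on a box of side $N'$ in this basis. Take $N$ large enough, and on input $\bt$ run the given mechanism on the table of $z(\bt)+\omega$. Accuracy is inherited. If $\bt-\bt'=u/n$, then $z(\bt)-z(\bt')$ is the coordinate vector of $u$ plus a fixed lattice vector. The two random tables can thus be coupled to differ in one row, except with probability $O(1/N')$. The condition $T(P,Q)\ge f$ is convex and closed in $(P,Q)$, so any limit point as $N'\to\infty$ is $f$-DP.
\end{proof}

For later use, fix a random vector $\xi$ whose density is smooth and compactly supported in the interior of $\Theta$. For $0<r<1$, let $p_\theta$ denote the density of $(1-r)\theta+r\xi$. It is also compactly supported in the interior of $\Theta$.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Choose $\Lambda_1\in(\Lambda_0,\Lambda(D))$ and a prior $\pi$ for which the infimum in Definition~\ref{def:Lambda} is at least $\Lambda_1^2$. That infimum is a convex program, and \eqref{eq:slater} is Slater's condition. Hence there is $\lambda\ge0$ with $\int\{J_W+\lambda(\ell_W-D)\}\diff\pi\ge\Lambda_1^2$ for all channels. In particular,
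\begin{equation}\label{eq:lagr}
\max_\theta\{J_W(\theta)+\lambda\ell_W(\theta)\}\ge\Lambda_1^2+\lambda D\qquad\text{for every channel }W.
\end{equation}

Fix a small $r>0$ and a finite set $V$ of rational points in the unit ball whose convex hull contains the ball of radius $1-r$. For a measurable map $W$ from $\Theta$ to distributions on $Y$, define
\[
\mathcal L(W;\nu,g)=\sum_{v,y}\int_\Theta W_y\Big(-2\partial_vg_{v,y}-\frac{g_{v,y}^2}{\nu_v}+\lambda\,\ell(\cdot,y)\,\nu_v\Big).
\]
Here $(\nu_v)$ ranges over the families in the statement, and each $g_{v,y}$ is smooth with compact support in the interior. The maps $W$ form a convex weak$^*$ compact subset of $L^\infty(\Theta)^Y$, on which $\mathcal L$ is linear and continuous. The pairs $(\nu,g)$ form a convex set, on which $\mathcal L$ is concave. Under these conditions Fan's minimax theorem \cite{Fan53} states that $\sup_{\nu,g}\min_W\mathcal L=\min_W\sup_{\nu,g}\mathcal L$.

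With $b_{v,y}=g_{v,y}/\nu_v$, the quantity $\min_W\mathcal L-\lambda D$ is the left side of \eqref{eq:cert}. If the lemma fails, there is thus a measurable $W$ with $\mathcal L(W;\nu,g)\le\Lambda_0^2+\lambda D$ for all $(\nu,g)$.

Let $W'_y(\theta)=\int W_y\,p_\theta$. This function is smooth, and $\partial_vW'_y(\theta)=-(1-r)\int W_y\,\partial_vp_\theta$, where the last derivative acts on the variable of integration. Fix $\theta\in\Theta$, $v\in V$ and real numbers $(\beta_y)$. Give every direction in $V$ a uniform density of mass $s/|V|$, and add $(1-s)p_\theta$ to $\nu_v$. Take $g_{v,y}=(1-s)\beta_yp_\theta$, and let the other $g$ vanish. Letting $s\downarrow0$ and using the Lipschitz property of $\ell$, we get
\begin{equation}\label{eq:pointwise}
\sum_y\Big\{\frac{2\beta_y\,\partial_vW'_y(\theta)}{1-r}-\beta_y^2W'_y(\theta)\Big\}+\lambda\ell_{W'}(\theta)\le\Lambda_0^2+\lambda D+O(r).
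\end{equation}
The implied constant depends only on $\lambda$ and the problem.

Now $W''=(1-r)W'+r/|Y|$ is a channel. Since
\[
J_{W''}(\theta,v)=\sup_\beta\sum_y\{2\beta_y\partial_vW_y''-\beta_y^2W_y''\}\le\sup_\beta\sum_y\{2\beta_y\partial_vW_y'-\beta_y^2W_y'\},
\]
the supremum over $\beta$ of the sum in \eqref{eq:pointwise} is at least $(1-r)^{-2}J_{W''}(\theta,v)$. Also, $J_{W''}(\theta,\cdot)$ is a nonnegative quadratic form, so $J_{W''}(\theta)\le(1-r)^{-2}\max_{v\in V}J_{W''}(\theta,v)$. Therefore $J_{W''}+\lambda\ell_{W''}\le\Lambda_0^2+\lambda D+O(r)$ on $\Theta$. For small $r$ this contradicts \eqref{eq:lagr}.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:clt}}\label{app:clt}

We first construct the mechanism. Fix $\Lambda_2>\Lambda(D)$, and for a smooth channel $W$ put
\[
S_W(\pi)=\max\Big\{\int J_W\diff\pi-\Lambda_2^2,\ \int\ell_W\diff\pi-D\Big\}.
\]
For each $\pi$, some smooth channel has $S_W(\pi)<0$: take a nearly optimal channel in Definition~\ref{def:Lambda}, mix in a little of $W^\circ$, and smooth it. Each $S_W$ is continuous on the weakly compact set of priors. Hence there are finitely many smooth channels $W^1,\dots,W^R$ and $s>0$ such that $\min_iS_{W^i}(\pi)\le-2s$ for all $\pi$.

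Let $\pi_{\bt}$ be the empirical distribution of $\theta_1,\dots,\theta_k$. Since $J_{W^i}$ and $\ell_{W^i}$ are Lipschitz, each score $S_{W^i}(\pi_{\bt})$ has sensitivity at most $C/n$. Given $\ep_0>0$, the mechanism proceeds as follows.
\begin{enumerate}
\item Draw $i$ with probability proportional to $\exp(-\ep_0nS_{W^i}(\pi_{\bt})/2C)$.
\item Draw $y_j\sim W^i(\theta_j)$ independently for $j=1,\dots,k$.
\end{enumerate}
Step 1 is an exponential mechanism and is $\ep_0$-DP. Call $i$ \emph{good} if $S_{W^i}(\pi_{\bt})\le-s$. Then
\begin{equation}\label{eq:good}
\P(i\text{ is not good})\le R\exp(-\ep_0ns/2C).
\end{equation}
By Hoeffding's inequality, the mechanism is $D$-accurate whenever $\ep_0n\to\infty$.

For privacy we may assume that $i$ is released. Fix neighbors $\bt,\bt'$ and an index $i$ that is good for $\bt$, and write $W=W^i$. The log-likelihood ratio of Step 2 is the sum of the independent terms $\log\big(W_{y_j}(\theta_j)/W_{y_j}(\theta_j')\big)$, each of size $O(1/n)$. Let $J_j=J_W(\theta_j,\theta_j'-\theta_j)$. By Taylor expansion, up to errors $O(n^{-3})$, the $j$th term has mean $J_j/2$ under $\bt$, mean $-J_j/2$ under $\bt'$, and variance $J_j$ under both. Since $i$ is good,
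\begin{equation}\label{eq:var}
\sum_jJ_j\le\Lambda_2^2\,k/n^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:clt}(b)]
Take $\ep_0=n^{-1/2}$. Consider any sequence of neighbors and good indices, and pass to a subsequence along which $\sum_jJ_j\to\mu_1^2$. By \eqref{eq:var}, $\mu_1\le\zeta\Lambda_2$. If $\mu_1>0$, Lindeberg's theorem shows that the log-likelihood ratio converges to $\N(\pm\mu_1^2/2,\mu_1^2)$ under the two inputs. By the Neyman--Pearson lemma, the trade-off function of Step 2 then converges to $G_{\mu_1}$. If $\mu_1=0$, the same follows from Pinsker's inequality. So this trade-off function is at least $G_{\zeta\Lambda_2}-o(1)$, uniformly over neighbors and good indices.

The laws of $i$ under $\bt$ and $\bt'$ differ by $o(1)$ in total variation, and $i$ is good with probability $1-o(1)$. The error pair of any test is thus within $o(1)$ of an average of points above the graph of $G_{\zeta\Lambda_2}$. By convexity and uniform continuity, the mechanism is $(G_{\zeta\Lambda_2}-o(1))_+$-DP. Letting $\Lambda_2\downarrow\Lambda(D)$ slowly enough with $k$ completes the proof.
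\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ed}(b)]
Write $L=\log(1/\delta_k)$, so that $L\to\infty$ and $L=o(k)$. By monotonicity in $n$, it suffices to consider $n=\Lambda_1\sqrt{2kL}/\ep$ for a positive constant $\Lambda_1\ne\Lambda(D)$. Note that $n/L\to\infty$.

\emph{Existence.} Let $\Lambda(D)<\Lambda_2<\Lambda_1$ and $\ep_0=\sqrt{L/n}$. Then $\ep_0\to0$, and the bound in \eqref{eq:good} is eventually below $\delta_k/2$. For a good index, the log-likelihood ratio of Step 2 has mean $O(k/n^2)=o(1)$ under $\bt$. By \eqref{eq:var} and Bernstein's inequality, with probability at least $1-\delta_k/2$ it is at most
\[
o(1)+(\Lambda_2+o(1))\frac{\sqrt{2k(L+\log2)}}n+O\Big(\frac Ln\Big)=\frac{\Lambda_2}{\Lambda_1}\,\ep+o(1).
\]
For large $k$, the total privacy loss therefore exceeds $\ep$ with probability at most $\delta_k$. This implies $(\ep,\delta_k)$-DP.

\emph{Nonexistence.} Let $\Lambda_1<\Lambda_0<\Lambda(D)$, suppose that accurate private mechanisms exist, and use the construction of Section~\ref{sub:proof}. The pair $(A,B)$ is bounded, so along a subsequence it converges in law under $\P_0$. By Lemma~\ref{lem:attack}(iii), the support of the limit contains a point $(A_*,B_*)$ with $A_*\ge\Lambda_0\sqrt{B_*+\eta}$. Choose $0<\rho<\eta/2$ with
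\begin{equation}\label{eq:rho}
A_*-\rho>\Lambda_1\sqrt{B_*+\eta}.
\end{equation}
Let $\chi:\R^2\to[0,1]$ be Lipschitz, equal to $1$ at $(A_*,B_*)$, and zero outside the square of half-side $\rho$ around that point. Then $\E_0\chi(A,B)$ has a positive limit. Let $\tilde\chi$ be the value of $\chi(A,B)$ when each $\theta_j$ is replaced by $m_j$. It is a function of $(m_j,y_j)_j$, and $\tilde\chi=\chi(A,B)+O(1/n)$. Define
\[
h=\sqrt{\frac{2L}{k(B_*+\eta)}},\qquad\Psi_\pm=\prod_j(1\pm hX_j),\qquad K=\exp\Big(L\,\frac{B_*+3\eta/4}{B_*+\eta}\Big).
\]
Since $h\to0$, the products are positive for large $k$. Also $\delta_kK\to0$. Apply the privacy inequality to the test $\tilde\chi\min\{\Psi_+,K\}/K$, average over the pair of neighbors, and use Lemma~\ref{lem:attack}(i). This gives
\begin{equation}\label{eq:test}
\E_0\big[\tilde\chi\min\{\Psi_+,K\}\big]\le\e^\ep\,\E_0[\tilde\chi\Psi_-]+o(1).
\end{equation}
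By Lemma~\ref{lem:attack}(ii), uniformly in $(\bt,\by)$,
\[
\E_0[\Psi_\pm\mid\bt,\by]=\e^{\pm uA+o(1)},\qquad\text{where }u=\frac{hk}{2n}=\frac\ep{2\Lambda_1\sqrt{B_*+\eta}} .
\]
These expectations are bounded, so we may replace $\tilde\chi$ by $\chi(A,B)$ in \eqref{eq:test}.

It remains to remove the truncation. Tilt the conditional law given $(\bt,\by)$ by $\Psi_+$. The $X_j$ remain independent. Since $(1+x)\log(1+x)=x+x^2/2+O(|x|^3)$, the tilted mean of $\log\Psi_+$ is
\[
\frac{h^2kB}2+o(L)=\frac{LB}{B_*+\eta}+o(L),
\]
and its tilted variance is $O(h^2k)=O(L)$. If $\chi(A,B)>0$, then $B\le B_*+\eta/2$. Chebyshev's inequality then shows that $\Psi_+>K$ has tilted probability $o(1)$. Thus \eqref{eq:test} becomes
\[
\E_0\big[\chi(A,B)\,(\e^{uA}-\e^{\ep-uA})\big]\le o(1).
\]
By \eqref{eq:rho}, $2uA-\ep$ is bounded below by a positive constant on the support of $\chi$. This is a contradiction.
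\end{proof}

\section{Omitted Proofs in Section~\ref{sec:ld}}\label{app:ld}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Increasing $\kappa$ or decreasing $c$ makes \eqref{eq:adm} harder to satisfy, and increasing $\kappa$ makes \eqref{eq:stable} easier. This proves the first claim and the first inequality.

For the second inequality, it suffices to show that a $(p\kappa,pc)$-stable law $\gamma$ is $(\kappa,c)$-stable. Suppose that a $(\kappa,c)$-admissible path from $\gamma$ violates \eqref{eq:stable}. Form a new path that equals this one with probability $p$, and is the constant path from $\gamma$ otherwise. Conditional entropy is concave in the joint law. Hence each of $H(y\mid x_{i-1},x_i)-H(y\mid x_0)$ and $H(y\mid x_m)-H(y\mid x_0)$ is at least $p$ times its former value. The new path is $(p\kappa,pc)$-admissible and violates \eqref{eq:stable} at rate $p\kappa$.
\end{proof}

The \emph{type} of a sequence is its empirical distribution. We use the following facts about fixed finite alphabets \cite[Chapter 2]{CK11}. There are polynomially many types of length $k$. If $(\boldsymbol x,\by)$ has type $\tau$, then the number of $\by'$ for which $(\boldsymbol x,\by')$ has the same type is $\exp(kH(\tau)+o(k))$, uniformly in $\tau$. Here $H(\tau)$ denotes the conditional entropy of the answer given the remaining coordinates. It is a uniformly continuous function of $\tau$.

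\begin{proof}[Proof of nonexistence in Theorem~\ref{thm:ld}]
Suppose that accurate private mechanisms exist with $n=\kappa k/\ep$. We show that $\kappa\ge\kappa_c(D)$. Permute the instances at random before running the mechanism, and undo the permutation afterwards. This preserves privacy and accuracy, and makes $M_{\bt}(\by)$ depend only on the type of $(\bt,\by)$. By convexity of $\Theta$, inputs at distance at most $t$ are joined by $\lceil nt\rceil$ steps between neighbors. Hence, for every event $E$,
\begin{equation}\label{eq:group}
M_{\bt'}(E)\ge\e^{-\kappa kt-\ep}M_{\bt}(E)-\frac{\delta_k}{\e^\ep-1}.
\end{equation}

Fix a finitely supported law $\pi$ on $\Theta$, and inputs $\bt^0$ with entries in its support whose types converge to $\pi$. By accuracy, some joint type with loss at most $D$ has probability $\e^{-o(k)}$ under $M_{\bt^0}$. Let $\by$ realize this type. Along a subsequence the types converge to a law $\gamma$ with first marginal $\pi$ and $\E_\gamma\ell\le D$. It suffices to show that $\gamma$ is $(\kappa,c)$-stable.

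Take an admissible path from $\gamma$. We construct inputs $\bt^i$ over a fixed finite alphabet such that the type of $(\bt^i,\by)$ converges to the law of $(x_i,y)$ and
\begin{equation}\label{eq:induct}
M_{\bt^i}(\by)\ge\exp\big(-k[H(y\mid x_0)+\kappa t_i]-o(k)\big).
\end{equation}
This holds for $i=0$. Given $\bt^{i-1}$, group the coordinates by the value of $(\theta^{i-1}_j,y_j)$. Assign new values within each group in the proportions given by the law of $x_i$ given $(x_{i-1},y)$, up to rounding. Leave a group unchanged if that law is undefined. The result $\bt^i$ is within $t_i-t_{i-1}$ of $\bt^{i-1}$, and the type of $(\bt^{i-1},\bt^i,\by)$ converges to the law of $(x_{i-1},x_i,y)$.

Let $E$ be the set of outputs that form this same type with $(\bt^{i-1},\bt^i)$. Both $M_{\bt^{i-1}}$ and $M_{\bt^i}$ are constant on $E$, and $|E|=\exp(kH(y\mid x_{i-1},x_i)+o(k))$. For this pair of inputs, the first term on the right of \eqref{eq:group} is at least
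\[
\exp\big(k[H(y\mid x_{i-1},x_i)-H(y\mid x_0)-\kappa t_i]-o(k)\big).
\]
By \eqref{eq:adm} this is exponentially larger than $\delta_k$. Dividing \eqref{eq:group} by $|E|$ gives \eqref{eq:induct}.

Finally, sum \eqref{eq:induct} for $i=m$ over the $\exp(kH(y\mid x_m)+o(k))$ outputs that form the same type with $\bt^m$ as $\by$ does. The sum is at most $1$, which is \eqref{eq:stable}.
\end{proof}

Existence rests on two lemmas. We say that a mechanism is \emph{$(\ep',\delta')$-DP at distance $t$} if the privacy inequality holds for all pairs of inputs at distance at most $t$.

\begin{lemma}\label{lem:coarse}
Let $c'\in(0,\infty]$, $\kappa''>\kappa_{c'}(D)$ and $t,\eta>0$. There are measurable $(D+\eta)$-accurate mechanisms that, for large $k$, are $(\kappa''kt,\ \e^{-k(c'-\kappa''t)})$-DP at distance $t$.
\end{lemma}

\begin{proof}
Choose $\kappa_{c'}(D)<\kappa<\kappa'<\kappa''$. Let $\Gamma\subset\Theta$ be a finite $\rho$-net, and begin by rounding each $\theta_j$ to $\Gamma$. Take $\rho$ so small that rounding changes the loss by at most $\eta/2$, and that $t'=t+2\rho$ satisfies $\kappa't'+\rho<\kappa''t$. It now suffices to treat inputs in $\Gamma^k$ at distance at most $t'$.

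For a law $\gamma$ on $\Gamma\times Y$, let $F_0(\gamma)$ be the infimum of $H(y\mid x_0)+\kappa't_m$ over all $(\kappa',c')$-admissible paths that start from a $(\kappa,c')$-stable law with loss at most $D$ and end with $(x_m,y)\sim\gamma$. An empty infimum is $+\infty$. For a type $\tau$, let $F(\tau)$ be the infimum of $F_0(\gamma)$ over laws $\gamma$ within total variation distance $|\Gamma||Y|/k$ of $\tau$. Define
\[
Q_{\bt}(\by)=\frac{\exp(-kF(\tau))}{Z_{\bt}},\qquad\tau=\text{type of }(\bt,\by),
\]
where $Z_{\bt}$ is the normalizing constant.

Every path in the infimum is also $(\kappa,c')$-admissible. Stability therefore gives $H(\gamma)\le H(y\mid x_0)+\kappa t_m$, and the Lipschitz property gives $\E_\gamma\ell\le D+Ct_m$. Consequently,
\begin{equation}\label{eq:Flower}
F(\tau)\ge H(\tau)+\frac{\kappa'-\kappa}C\,(\E_\tau\ell-D)_+-o(1),
\end{equation}
and so $Z_{\bt}\le\e^{o(k)}$. Conversely, the type of $\bt$ is the first marginal of a stable law $\gamma$ with loss at most $D$. Round $\gamma$ to a type $\tau$ with the same first marginal. The path with $m=0$ shows that $F(\tau)\le H(\tau)+o(1)$. Thus $Z_{\bt}=\e^{o(k)}$ uniformly in $\bt$, and accuracy follows from \eqref{eq:Flower}.

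For privacy, let $\bt,\bt'\in\Gamma^k$ be at distance at most $t'$. Given $\by$ with $Q_{\bt}(\by)>0$, let $\tau$, $\tau'$ and $\bar\tau$ be the types of $(\bt,\by)$, $(\bt',\by)$ and $(\bt,\bt',\by)$. Suppose first that
\begin{equation}\label{eq:typical}
H(\bar\tau)>F(\tau)+\kappa't'-c'+\rho .
\end{equation}
Take a law $\gamma$ and a path that nearly attain $F(\tau)$. Append a step of duration $t'$, drawing $x_{m+1}$ given $(x_m,y)$ from the conditional law under $\bar\tau$, and setting $x_{m+1}=x_m$ where that law is undefined. The law of $(x_m,x_{m+1},y)$ is within $|\Gamma||Y|/k$ of $\bar\tau$. By \eqref{eq:typical}, the longer path is admissible for large $k$. Hence $F(\tau')\le F(\tau)+\kappa't'$, and
\[
Q_{\bt}(\by)\le\e^{k\kappa't'+o(k)}Q_{\bt'}(\by)\le\e^{\kappa''kt}Q_{\bt'}(\by).
\]
If $c'=\infty$, then \eqref{eq:typical} always holds. Otherwise, each type $\bar\tau$ that violates it has $Q_{\bt}$-probability at most
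\[
\exp\big(k[H(\bar\tau)-F(\tau)]+o(k)\big)\le\exp\big(-k[c'-\kappa't'-\rho]+o(k)\big).
\]
Summing over the polynomially many types completes the proof.
\end{proof}

For $0<r<1$, the \emph{$r$-smoothing} of a mechanism $Q$ first replaces each $\theta_j$, independently, by $(1-r)\theta_j+r\xi_j$ with probability $1-r$, and by a uniform point of $\Theta$ otherwise. It then runs $Q$. Here the $\xi_j$ are independent copies of the vector $\xi$ from Appendix~\ref{app:setup}. With probability $1-o(1)$ the average displacement is $O(r)$, so smoothing raises the level of the average loss by at most $O(r)$.

\begin{lemma}\label{lem:smooth}
For each $r$ there are $C_r,t_r>0$ with the following property. If $Q$ is measurable and $(\ep',\delta')$-DP at distance $t\le t_r$, then its $r$-smoothing is $(\ep'',\delta')$-DP at distance $1/n$, where
\[
\ep''=\frac{\ep'+\log2}{nt}+\frac{C_rk}n\Big(t+\frac1n\Big).
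\]
\end{lemma}

\begin{proof}
Let $M$ be the smoothed mechanism. The support of $\xi$ is compact and interior. So for small $t_r$, the replacement remains in $\Theta$ for every $\theta_j$ within $t_r$ of $\Theta$, and $M$ is defined on these inputs too. Using the same randomness for two inputs does not increase their distance. Hence $M$ is also $(\ep',\delta')$-DP at distance $t$.

The replacement of $\theta$ has density $(1-r)p_\theta+r/\mathrm{vol}(\Theta)$ on $\Theta$. This density is smooth in $\theta$ and bounded below. The second derivatives in $\theta$ of its logarithm, in directions of norm at most $1$, are therefore bounded by a constant $2C_r$. The set of outputs with positive probability is the same for all inputs, and we consider only these outputs.

Let $\bt,\bt'$ be neighbors. Put $\boldsymbol v=n(\bt-\bt')$ and $\psi(s)=\log M_{\bt+s\boldsymbol v}(\by)$ for $-1/n\le s\le t$. Mixtures of log-convex functions are log-convex, so $\psi(s)+C_rks^2$ is convex. Comparing its slopes on $[-1/n,0]$ and $[0,t]$ gives
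\[
n\big(\psi(0)-\psi(-1/n)\big)\le\frac{\psi(t)-\psi(0)}t+C_rk\Big(t+\frac1n\Big).
\]
Thus $M_{\bt}(\by)\le\e^{\ep''}M_{\bt'}(\by)$ outside the set $E=\{\by:M_{\bt+t\boldsymbol v}(\by)>2\e^{\ep'}M_{\bt}(\by)\}$. Finally,
\[
2\e^{\ep'}M_{\bt}(E)\le M_{\bt+t\boldsymbol v}(E)\le\e^{\ep'}M_{\bt}(E)+\delta',
\]
so $M_{\bt}(E)\le\delta'$.
\end{proof}

\begin{proof}[Proof of existence in Theorem~\ref{thm:ld}]
We may assume that $n=\bar\kappa k/\ep$ with $\bar\kappa>\kappa_c(D)$. If $c$ is finite, Lemma~\ref{lem:mono} provides $c'>c$ with $\kappa_{c'}(D)<\bar\kappa$. If $c=\infty$, let $c'=\infty$. Fix $\kappa''\in(\kappa_{c'}(D),\bar\kappa)$.

Answer $\lceil pk\rceil$ of the instances independently with $W^\circ$. Answer the others with the $r$-smoothing of the mechanism in Lemma~\ref{lem:coarse}. The first part is $(C\lceil pk\rceil/n,0)$-DP. By Lemma~\ref{lem:smooth} and basic composition, the whole mechanism has privacy parameters at most
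\[
\frac\ep{\bar\kappa}\big(\kappa''+C_rt+Cp\big)+o(1)\qquad\text{and}\qquad\exp\big(-(k-\lceil pk\rceil)(c'-\kappa''t)\big).
\]
By \eqref{eq:slater}, its average loss is at most $p(D-s_0/2)+(1-p)(D+\eta+O(r))$ with probability $1-o(1)$. Choose $p$ small, then $\eta$ and $r$ much smaller than $ps_0$, and then $t$ small. The loss is then at most $D$, and for large $k$ the two privacy parameters are at most $\ep$ and $\delta_k$. When $c=\infty$ the second parameter is $0$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:selection}}\label{app:selection}

In this appendix $d\to\infty$, and constants do not depend on $d$. For $\Delta>0$ let
\[
h(x)=(x_+/\Delta)^{3/2}\log d,\qquad\text{so that}\qquad h'(x)^2=\frac{9x_+}{4\Delta^3}\log^2d .
\]
We will use the identity
\begin{equation}\label{eq:third}
\max_{\Delta>0}\frac{9(\Delta-D)}{4\Delta^3}=\frac1{3D^2},\qquad\text{attained at }\Delta=\frac{3D}2 .
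\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
\emph{Lower bound.} Let $\Delta=3D/2<1$, and let $\pi$ make the $d$ scores independent with density proportional to $\e^{-h}$ on $[0,1]$. For fixed $x\in(0,1)$, a score exceeds $x$ with probability $d^{-(x/\Delta)^{3/2}+o(1)}$. Hence the top score converges to $\Delta$ in probability. Any channel with $\int\ell_W\diff\pi\le D$ therefore satisfies $\E\theta_y\ge\Delta-D-o(1)$, where $\theta\sim\pi$ and $y\sim W(\theta)$.

Fix $0<\eta<\min\{\Delta,1-\Delta\}$. Let $\varphi:(0,1)\to[0,1]$ be smooth, compactly supported, and equal to $1$ on $[\eta,1-\eta]$, and put $b=\varphi h'$. Averaging $J_W(\theta,v)$ over $v\in\{\pm1\}^d$ gives
\[
J_W(\theta)\ge\sum_y\frac{(\partial_yW_y)^2}{W_y}\ge\sum_y\big\{2b(\theta_y)\,\partial_yW_y-b(\theta_y)^2W_y\big\},
\]
where $\partial_y$ is the derivative in the $y$th score. Integrating the $y$th term by parts in that score yields
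\[
\int J_W\diff\pi\ge\E\big[(2bh'-b^2-2b')(\theta_y)\big].
\]
Now $2bh'-b^2$ is nonnegative and equals $h'^2$ on $[\eta,1-\eta]$, while $b'=O(\log d)$. Also $\P(\theta_y>1-\eta)\to0$. Therefore
\[
\int J_W\diff\pi\ge\frac{9\log^2d}{4\Delta^3}\big(\Delta-D-\eta-o(1)\big).
\]
Letting $\eta\downarrow0$ and using \eqref{eq:third} proves the lower bound.

\emph{Upper bound.} The smooth maximum $m(\theta)=(\log d)^{-2}\log\sum_i\exp(\theta_i\log^2d)$ is $1$-Lipschitz in $\ell_\infty$ and lies within $1/\log d$ of the top score. Fix $\eta>0$. For $\Delta\in[D/2,3D]$, define a channel $W^\Delta$ by drawing
\[
\tau\sim\N\Big(m(\theta)-\Delta,\ \frac1{\log d}\Big),\qquad\text{and then }y\text{ with probability proportional to }\e^{(1+\eta)h(\theta_y-\tau)} .
\]
The estimates below are uniform in $\theta$ and $\Delta$. With probability $1-o(1)$, the top candidate has weight at least $d^{1+\eta/2}$. The candidates below $\tau$ have total weight at most $d$. So $\P(\theta_y<\tau)=o(1)$, and
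\begin{equation}\label{eq:excess}
\E(\theta_y-\tau)_+=\Delta-\ell_{W^\Delta}(\theta)+o(1).
\end{equation}
The Fisher information of $y$ is at most that of the pair $(\tau,y)$. For $\|v\|_\infty\le1$, the threshold contributes at most $\log d$. Given $\tau$, the answer contributes the variance of $(1+\eta)h'(\theta_y-\tau)v_y$. Hence
\begin{equation}\label{eq:Jsel}
J_{W^\Delta}(\theta)\le(1+\eta)^2\,\frac{9\log^2d}{4\Delta^3}\big(\Delta-\ell_{W^\Delta}(\theta)+o(1)\big).
\end{equation}

Let $\pi$ be any prior. The loss $\int\ell_{W^\Delta}\diff\pi$ is continuous in $\Delta$. By \eqref{eq:excess}, it is below $D$ at $\Delta=D/2$ for large $d$. If it equals $D$ for some $\Delta\le3D$, then \eqref{eq:Jsel} and \eqref{eq:third} give
\[
\int J_{W^\Delta}\diff\pi\le\big((1+\eta)^2+o(1)\big)\frac{\log^2d}{3D^2}.
\]
Otherwise the loss is below $D$ at $\Delta=3D$, and there \eqref{eq:Jsel} gives the same bound with $4D^2$ in place of $3D^2$. Letting $\eta\downarrow0$ completes the proof.
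\end{proof}

\end{document}
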